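# Symmetric ADMM with unequal penalties converges for three and four blocks, but not for five

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct Gauss–Seidel extension of the Alternating Direction Method of Multipliers (ADMM) can diverge on convex problems with three blocks. We study its symmetric version, in which the multiplier is updated after every block, and we let block $i$ have its own constant penalty $\beta_i$ and dual stepsize $\tau_i$. For $m\ge3$ blocks we determine exactly which penalties admit stepsizes that give convergence on all convex problems. The penalties must not all be equal, and either $m=3$, or $m=4$ and $\beta_1\beta_3=\beta_2\beta_4$. For example, the penalties $(3,4,5)$ with the stepsizes $(-4,0,5)$ give a convergent three-block method. It needs no orthogonality, strong convexity, proximal term or correction step. The methods we construct have an $\mathcal O(1/T)$ ergodic rate, and for explicit three- and four-block parameters this rate persists in expectation when one subproblem is solved by an accelerated stochastic gradient routine. With five or more blocks, every choice of constant parameters fails on a nonsingular linear system.

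## 1. Introduction

We study the separable convex problem

$$
\min\Big\{F(x):=\sum_{i=1}^m f_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^m A_ix_i=b\Big\},\tag{1.1}
$$

where $f_i:\mathbb R^{d_i}\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, $A_i\in\mathbb R^{d\times d_i}$ and $b\in\mathbb R^d$. Set constraints are included in the $f_i$. The Lagrangian and the augmented Lagrangian are

$$
\mathcal L(x,\lambda)=F(x)-\langle\lambda,Ax-b\rangle,\qquad 
\mathcal L_\beta(x,\lambda)=\mathcal L(x,\lambda)+\tfrac\beta2\|Ax-b\|^2 .
$$

ADMM minimizes $\mathcal L_\beta$ over the blocks in turn and then updates $\lambda$. Symmetric ADMM updates $\lambda$ after each block. For $m=2$, He, Ma and Yuan [9] found a convergence region in which one of the two stepsizes may be negative. Bai et al. [3] enlarged it, and Bai, Han, Sun and Zhang [2] carried it over to an accelerated stochastic method. The paper [2] also gives a three-block Gauss–Seidel extension, under the condition that two of the matrices $A_i$ have orthogonal ranges. Its authors point out that this condition is restrictive, and they avoid it by passing to Jacobi updates with proximal terms.

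The difficulty is well documented. Chen, He, Ye and Yuan [5], who introduced the orthogonality condition, showed that the direct three-block ADMM can diverge. He et al. [8] gave a counterexample for the direct extension of the strictly contractive Peaceman–Rachford method. Recently, Xu and Wang [18] showed that the direct ADMM can fail even when $A_3=I$, and that no problem-independent interval of small dual stepsizes repairs it.

One line of work restores convergence by restricting the problem, for instance through strong convexity [7, 16] or an error bound [11]. The method of Davis and Yin [7] already treats the blocks unequally, by dropping the penalty from the strongly convex block.

Another line changes the iteration. It uses back substitution [10], a second solve of a specially structured block [15], proximal Jacobi updates [2, 3], or several coupled dual variables [4, 14]. The closest scheme to ours is that of Dai, Han, Yuan and Zhang [6], which updates the multiplier after every block and then applies a correction step.

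This leaves a basic question. *Can one Gauss–Seidel sweep, with a single multiplier and constant problem-independent parameters, converge on every convex problem?* We show that it can if and only if $m\le4$. For three blocks and any $\beta>0$, the following iteration converges:

$$
\left\{\begin{aligned}
x_1^{k+1}&\in\arg\min_{x_1}\ \mathcal L_{3\beta}(x_1,x_2^k,x_3^k,\lambda^k),\\
\bar\lambda^{k}&=\lambda^k+4\beta\,(A_1x_1^{k+1}+A_2x_2^k+A_3x_3^k-b),\\
x_2^{k+1}&\in\arg\min_{x_2}\ \mathcal L_{4\beta}(x_1^{k+1},x_2,x_3^k,\bar\lambda^{k}),\\
x_3^{k+1}&\in\arg\min_{x_3}\ \mathcal L_{5\beta}(x_1^{k+1},x_2^{k+1},x_3,\bar\lambda^{k}),\\
\lambda^{k+1}&=\bar\lambda^{k}-5\beta\,(Ax^{k+1}-b).
\end{aligned}\right.\tag{1.2}
$$

To our knowledge, no iteration of this form was previously known to converge on general three-block convex problems.

Our convergence proof compares each iterate both with a solution and with the preceding iterate. This device is familiar from the analysis of large dual stepsizes [2, 9] and from the off-by-one constraints of [13]. The positivity argument in Lemma 4.4 is borrowed from dissipativity theory [17]. The asymmetry of a Gauss–Seidel sweep is a recognized source of difficulty; see, e.g., [12]. The new ingredient is an algebraic relation between penalties and stepsizes that cancels this asymmetry and is necessary for convergence.

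## 2. Preliminaries

### 2.1. Notations and assumptions

Throughout, $m\ge3$. The penalties form a positive vector $\beta\in\mathbb R^m$, and the stepsizes form a vector $\tau\in\mathbb R^m$ with entries of any sign. Indices of vectors in $\mathbb R^m$ are read modulo $m$. In particular, $e_n$ is the unit vector with index $n$ modulo $m$. We write $\mathbf 1$ for the all-ones vector and $\|x\|_L^2=x^{\mathsf T}Lx$. We set

$$
S=\sum_{i=1}^m\tau_i,\qquad \tau_{[i,j)}=\sum_{l=i}^{j-1}\tau_l,\qquad s_i=\tau_{[1,i)}\ \ (1\le i\le m),\qquad g_i=\beta_i-\beta_{i+1}.
$$

The algorithm admits optional proximal matrices $L_i\succeq0$. The main case is $L_i=0$.

**Assumption 2.1.** There is a saddle point $(x^*,\lambda^*)$, that is, $A_i^{\mathsf T}\lambda^*\in\partial f_i(x_i^*)$ for all $i$ and $Ax^*=b$. Every subproblem of the algorithm has a minimizer.

**Assumption 2.2.** $A_i^{\mathsf T}A_i+L_i\succ0$ for all $i$.

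The second assumption makes the subproblems uniquely solvable. It is not needed for the deterministic rate. We write $F^*=F(x^*)$.

### 2.2. Balanced parameters

Define the skew-symmetric matrix

$$
\Omega=\sum_{i=1}^m\beta_i\,(e_{i-1}e_i^{\mathsf T}-e_ie_{i-1}^{\mathsf T}).
$$

Then $\Omega^{\mathsf T}\mathbf 1=g$, and $\Omega\ne0$ because $m\ge3$. We call $(\beta,\tau)$ **balanced** if $S\neq0$ and

$$
y^{\mathsf T}\Omega y'=0\qquad\text{whenever }\ \tau^{\mathsf T}y=\tau^{\mathsf T}y'=0 .
$$

**Lemma 2.1.** *Let $S\ne0$. The following are equivalent:*

1. *$(\beta,\tau)$ is balanced;*
2. *$S\,\Omega=\tau g^{\mathsf T}-g\tau^{\mathsf T}$;*
3. *$\Omega$ has rank two and $\tau$ lies in its row space.*

*They imply the following condition:*

$$
\text{the }\beta_i\text{ are not all equal, and either }m=3,\text{ or }m=4\text{ and }\beta_1\beta_3=\beta_2\beta_4.\tag{2.1}
$$

*Proof.* For any $y$, the vector $y-(\tau^{\mathsf T}y/S)\mathbf 1$ is orthogonal to $\tau$. Inserting two such vectors into the definition shows that 1 implies 2. Since $\Omega\neq0$, statement 2 forces $\tau$ and $g$ to be independent, which gives 3. Under 3 we can write $\Omega=\tau v^{\mathsf T}-v\tau^{\mathsf T}$ for some $v$, which gives 1.

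As $g\ne0$, the penalties are not all equal. For $m\ge4$, a skew-symmetric matrix of rank two satisfies

$$
\Omega_{12}\Omega_{34}-\Omega_{13}\Omega_{24}+\Omega_{14}\Omega_{23}=0 .
$$

The left side equals $\beta_2\beta_4-\beta_1\beta_3$ if $m=4$, and equals $\beta_2\beta_4>0$ if $m\ge5$. ∎

For $m=3$, balance means that $S\ne0$ and $\beta_3\tau_1+\beta_1\tau_2+\beta_2\tau_3=0$. For $m=4$ and $\beta_1\beta_3=\beta_2\beta_4$, the row space of $\Omega$ is spanned by $(0,\beta_2,0,-\beta_1)$ and $(-\beta_2,0,\beta_3,0)$. In both cases a balanced pair has a negative stepsize.

## 3. The proposed algorithm

> **Algorithm 1 (symmetric ADMM with blockwise penalties).**
> **Parameters:** $\beta_i>0$, $\tau_i\in\mathbb R$ and $L_i\succeq0$ for $i=1,\dots,m$.
> **Initialization:** $x^0\in\operatorname{dom}F$ and $\lambda^0\in\mathbb R^d$.
> **For** $k=0,1,\dots$ and, within each $k$, **for** $i=1,\dots,m$:
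>
> $$x_i^{k+1}\in\arg\min_{x_i}\ \mathcal L_{\beta_i}\big(x_{<i}^{k+1},x_i,x_{>i}^k,\lambda^{k+\frac{i-1}m}\big)+\tfrac12\|x_i-x_i^k\|_{L_i}^2,$$
>
> $$\lambda^{k+\frac im}=\lambda^{k+\frac{i-1}m}-\tau_i\Big(\sum_{j\le i}A_jx_j^{k+1}+\sum_{j>i}A_jx_j^k-b\Big).$$

Our main result classifies the penalties for which this iteration can be made to converge.

**Theorem 3.1.** *Let $m\ge3$ and $\beta_1,\dots,\beta_m>0$. The following are equivalent.*

*(a) There is $\tau\in\mathbb R^m$ such that Algorithm 1 with all $L_i=0$ converges to a saddle point, from every starting point, on every problem (1.1) that has a saddle point and whose matrices $A_i$ have full column rank.*

*(b) There are $\tau\in\mathbb R^m$ and numbers $L_i\ge0$ such that Algorithm 1 converges to $(0,0)$, from every starting point, on every problem with scalar blocks, $F=0$, $b=0$ and nonsingular $A\in\mathbb R^{m\times m}$.*

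*(c) Condition (2.1) holds.*

Clearly (a) implies (b). Section 4 proves that (c) implies (a), and Section 5 proves that (b) implies (c).

To describe convergent stepsizes, take a number $\kappa\le\min_i\beta_i$ and put

$$
a_i=\beta_i-\kappa,\qquad h_i=a_i\beta_i,\qquad \rho_i=h_i-h_{i+1}+S\beta_i-(S+a_i+a_{i+1})\tau_i .\tag{3.1}
$$

Let $J$ be the symmetric $m\times m$ matrix with

$$
y^{\mathsf T}Jy=\sum_{i=1}^m\big[\rho_iy_i^2+h_i(y_i-y_{i-1})^2\big].
$$

Our convergence region is

$$
\Delta_m=\big\{(\beta,\tau)\ \big|\ S>0,\ (\beta,\tau)\text{ is balanced, and }J\succ0\text{ for some }\kappa\le\min\nolimits_i\beta_i\big\}.
$$

The algorithm has the following features.

**(i)** Each iteration solves one subproblem per block and keeps one multiplier. The region $\Delta_m$ does not depend on the problem data, and it is invariant under positive scaling of $(\beta,\tau)$.

**(ii)** The region $\Delta_3$ contains

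$$
\beta=(3,4,5),\qquad\tau=(-4,0,5),\tag{3.2}
$$

which gives (1.2). Indeed, $\tau$ is the second row of $\Omega$ and $S=1$. For $\kappa=3$ we get $h=(0,4,10)$ and $\rho=(7,-2,0)$, so

$$
y^{\mathsf T}Jy=3y_1^2+2(y_2-2y_1)^2+10(y_3-y_2)^2 .
$$

**(iii)** The region $\Delta_4$ contains

$$
\beta=(18,30,35,21),\qquad\tau=(-24,0,28,0).\tag{3.3}
$$

Here $\beta_1\beta_3=\beta_2\beta_4$, $\tau$ is a multiple of the second row of $\Omega$, and $S=4$. For $\kappa=18$,

$$
y^{\mathsf T}Jy=\big[96y_1^2+360(y_2-y_1)^2\big]+\big[595(y_3-y_2)^2+63(y_4-y_3)^2+147y_4^2\big]-115y_2^2 .
$$

By the Cauchy–Schwarz inequality, the brackets are at least $75y_2^2$ and $41y_2^2$. When $y_2=0$, they both vanish only at $y=0$. Hence $J\succ0$.

**(iv)** Both (3.2) and (3.3) update the multiplier only twice per sweep, as the two-block symmetric ADMM does. Both have $\kappa=\beta_1$, which will let us solve the first subproblem stochastically.

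## 4. Convergence analysis

In Lemmas 4.1–4.4 we fix $(\beta,\tau)\in\Delta_m$, a corresponding $\kappa$, and a saddle point $(x^*,\lambda^*)$. We number the block updates consecutively by $n=km+i$ with $1\le i\le m$, and we let $k=-1$ represent the starting point. Put

$$
u_n=A_i(x_i^{k+1}-x_i^*),\qquad 
\varphi_n=f_i(x_i^{k+1})-f_i(x_i^*)-\langle\lambda^*,u_n\rangle,\qquad 
P_n=\tfrac12\|x_i^{k+1}-x_i^*\|_{L_i}^2 .
$$

Both $\varphi_n$ and $P_n$ are nonnegative. For $n\ge0$, let $\lambda_n=\lambda^{n/m}-\lambda^*$ and let $r_n$ be the constraint residual after update $n$. Then

$$
r_n=u_{n-m+1}+\dots+u_n,\qquad \lambda_n=\lambda_{n-1}-\tau_nr_n .\tag{4.1}
$$

We also define

$$
\delta_n=u_n-u_{n-m}=r_n-r_{n-1},\qquad p_n=\lambda_{n-1}-\beta_nr_n,\qquad v_n=Su_n+a_n\delta_n .\tag{4.2}
$$

**Lemma 4.1.** *For $n=km+i\ge1$, the iterates of Algorithm 1 satisfy*

$$
\langle p_n,v_n\rangle\ge S\varphi_n+a_n(\varphi_n-\varphi_{n-m})+S(P_n-P_{n-m})+\tfrac S2\|x_i^{k+1}-x_i^k\|_{L_i}^2 .
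$$

*Proof.* The optimality condition of the subproblem states that, for all $x_i$,

$$
f_i(x_i)-f_i(x_i^{k+1})-\langle\lambda^*+p_n,A_i(x_i-x_i^{k+1})\rangle\ge\langle x_i^{k+1}-x_i,L_i(x_i^{k+1}-x_i^k)\rangle.\tag{4.3}
$$

Taking $x_i=x_i^*$ gives

$$
\langle p_n,u_n\rangle\ge\varphi_n+P_n-P_{n-m}+\tfrac12\|x_i^{k+1}-x_i^k\|_{L_i}^2 .
$$

Taking $x_i=x_i^k$ gives $\langle p_n,\delta_n\rangle\ge\varphi_n-\varphi_{n-m}$. Add these inequalities with the weights $S>0$ and $a_n\ge0$. ∎

### 4.1. Construction of a Lyapunov function

We now write $\langle p_n,v_n\rangle$ as a telescoping term plus an expression in two consecutive residuals. Balance enters only through the next lemma.

**Lemma 4.2.** *For integers $i<j<i+m$,*

$$
\rho_i+\dots+\rho_{j-1}=h_i-h_j+S\beta_i-(S+a_i+a_j)\,\tau_{[i,j)} .\tag{4.4}
$$

*Moreover, $\rho_1+\dots+\rho_m=S(2\kappa-S)$.*

*Proof.* Denote the right side of (4.4) by $R(i,j)$. By definition, $R(i,i+1)=\rho_i$. If $i<j$ and $j+1<i+m$, expansion gives

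$$
R(i,j)+R(j,j+1)-R(i,j+1)=S\beta_j-(\beta_j-\beta_{j+1})\tau_{[i,j)}+(\beta_i-\beta_j)\tau_j .
$$

With $y=e_i+\dots+e_{j-1}$, the right side equals $y^{\mathsf T}(S\Omega-\tau g^{\mathsf T}+g\tau^{\mathsf T})e_j$. This is zero by Lemma 2.1, so (4.4) follows by induction on $j$. Finally,

$$
\sum_{i=1}^m\rho_i=R(1,2)+R(2,m+1)=S(\beta_1+\beta_2)-S(S+a_1+a_2)=S(2\kappa-S).\qquad∎
$$

The next two lemmas are purely algebraic. They hold for arbitrary sequences related by (4.1)–(4.2), started at any index. By a *periodic form* we mean a linear combination of the inner products of $\lambda_n,u_{n-m+1},\dots,u_n$ whose coefficients depend only on $(\beta,\tau,\kappa)$ and on $n$ modulo $m$.

**Lemma 4.3.** *There is a periodic form $q_n$, in which $\|\lambda_n\|^2$ has coefficient $\frac12$, such that*

$$
q_n-q_{n-1}+\langle p_n,v_n\rangle=-\tfrac12\big(\rho_n\|r_n\|^2+h_n\|\delta_n\|^2\big).\tag{4.5}
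$$

*Proof.* The identity can be summed over coordinates, so we may assume $d=1$.

*Step 1: auxiliary vectors and matrices.* Define vectors $w_n\in\mathbb R^m$, $n\in\mathbb Z$, by

$$
w_0=(a_i+s_i)_{i=1}^m,\qquad w_n=w_{n-1}+Se_n-\tau_n\mathbf 1 .
$$

They are $m$-periodic and satisfy $e_n^{\mathsf T}w_{n-1}=a_n$. Put

$$
z_n=S\beta_ne_n-\tau_nw_n,\qquad E_n=\mathbf 1z_n^{\mathsf T}+z_n\mathbf 1^{\mathsf T}-(\rho_n+\tau_n^2)\mathbf 1\mathbf 1^{\mathsf T}.
$$

We claim that

$$
e_i^{\mathsf T}(E_i+\dots+E_{j-1})e_j=h_j-h_i\qquad(i<j\le i+m).\tag{4.6}
$$

For $i\le l<j$ we have $e_i^{\mathsf T}w_l=a_i+S-\tau_{[i,l+1)}$ and $e_j^{\mathsf T}w_l=a_j+\tau_{[l+1,j)}$. Therefore

$$
\sum_{l=i}^{j-1}\tau_l(e_i+e_j)^{\mathsf T}w_l=(S+a_i+a_j)\tau_{[i,j)}-\sum_{l=i}^{j-1}\tau_l^2 .
$$

If $j<i+m$, the left side of (4.6) is thus

$$
S\beta_i-(S+a_i+a_j)\tau_{[i,j)}-\sum_{l=i}^{j-1}\rho_l,
$$

which equals $h_j-h_i$ by (4.4). If $j=i+m$, it is $2S\beta_i-(S+2a_i)S-S(2\kappa-S)=0$. This proves (4.6).

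*Step 2: the matrix of the form.* Define $Q_n$ entrywise by

$$
e_i^{\mathsf T}Q_ne_j=h_l+e_i^{\mathsf T}(E_l+\dots+E_n)e_j ,
$$

where $l\le n+1$ is any integer congruent to $i$ or $j$ modulo $m$. Applying (4.6) to consecutive admissible values of $l$ shows that the choice of $l$ does not matter. Hence $Q_n$ is symmetric and $m$-periodic, and

$$
Q_n-Q_{n-1}=E_n,\qquad Q_{n-1}e_n=h_n\mathbf 1 .\tag{4.7}
$$

*Step 3: the identity.* Let $U_n=\sum_{j=n-m+1}^nu_je_j$, so that $\mathbf 1^{\mathsf T}U_n=r_n$ and $U_{n-1}=U_n-\delta_ne_n$. Set

$$
q_n=\tfrac12\lambda_n^2-\lambda_nw_n^{\mathsf T}U_n+\tfrac12U_n^{\mathsf T}Q_nU_n .
$$

We have $w_n^{\mathsf T}U_n-w_{n-1}^{\mathsf T}U_{n-1}=v_n-\tau_nr_n$. So the first two terms of $q_n$ change from $n-1$ to $n$ by

$$
-\lambda_{n-1}v_n+\tfrac12\tau_n^2r_n^2+\tau_nr_nw_n^{\mathsf T}U_n .
$$

By (4.7), the third term changes by

$$
r_n\big(S\beta_nu_n-\tau_nw_n^{\mathsf T}U_n\big)-\tfrac12(\rho_n+\tau_n^2)r_n^2+h_n\delta_nr_n-\tfrac12h_n\delta_n^2 .
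$$

Since $S\beta_nu_n+h_n\delta_n=\beta_nv_n$, the two changes add up to $-p_nv_n-\frac12(\rho_nr_n^2+h_n\delta_n^2)$. ∎

Some $\rho_n$ may be negative. The condition $J\succ0$ compensates for this.

**Lemma 4.4.** *There are a periodic form $\tilde q_n$ and constants $\gamma,C_1,C_2>0$, depending only on $(\beta,\tau,\kappa)$, such that*

$$
\tilde q_n-\tilde q_{n-1}+\langle p_n,v_n\rangle\le-\gamma\big(\|r_n\|^2+\|r_{n-1}\|^2\big)\tag{4.8}
$$

*and, with $X_n=\|\lambda_n\|^2+\sum_{j=n-m+1}^n\|u_j\|^2$,*

$$
C_1X_n\le\tilde q_n\le C_2X_n .\tag{4.9}
$$

*Proof.* The matrix $J$ is positive definite with nonpositive off-diagonal entries, so $J^{-1}$ is entrywise nonnegative. Hence $\pi=J^{-1}\mathbf 1$ has positive entries, and

$$
\rho_n\pi_n+h_n(\pi_n-\pi_{n-1})+h_{n+1}(\pi_n-\pi_{n+1})=1 .
$$

Young's inequality gives

$$
\|\delta_n\|^2\ge\Big(1-\frac{\pi_{n-1}}{\pi_n}\Big)\|r_n\|^2+\Big(1-\frac{\pi_n}{\pi_{n-1}}\Big)\|r_{n-1}\|^2 .
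$$

With $c_n=h_{n+1}(1-\pi_{n+1}/\pi_n)$, it follows that

$$
\rho_n\|r_n\|^2+h_n\|\delta_n\|^2\ge\pi_n^{-1}\|r_n\|^2-c_n\|r_n\|^2+c_{n-1}\|r_{n-1}\|^2 .
$$

Thus (4.8) holds with $\gamma=1/(4\max_i\pi_i)$ and $\tilde q_n=q_n+(\gamma-c_n/2)\|r_n\|^2$.

For (4.9) it suffices to show that each of the $m$ forms $\tilde q_l$ is positive definite. Take arbitrary values $\lambda_l,u_{l-m+1},\dots,u_l$ and continue them by

$$
u_n=\frac{a_n}{S+a_n}\,u_{n-m}\qquad(n>l).
$$

Then $v_n=0$ for $n>l$, and $u_n\to0$ geometrically. Hence $\lambda_n$ has a limit $\lambda_\infty$, and $\tilde q_n\to\frac12\|\lambda_\infty\|^2$. Summing (4.8) gives

$$
\tilde q_l\ge\tfrac12\|\lambda_\infty\|^2+\gamma\sum_{n\ge l}\|r_n\|^2\ge0 .
$$

Suppose $\tilde q_l=0$. Then $r_n=0$ for all $n\ge l$, so $\lambda_l=\lambda_\infty=0$ and $\delta_n=0$ for $n>l$. Together with $v_n=0$, this gives $u_{n-m}=u_n=0$ for $n>l$. So all the initial values vanish. ∎

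**Remark 4.1.** For (3.2) the construction can be checked by direct expansion. Here

$$
q_3=\tfrac12\|\lambda_3+3u_2+2u_3\|^2+\tfrac12\big(10\|u_2\|^2+18\langle u_2,u_3\rangle+11\|u_3\|^2\big),
$$

and $q_0$ is the same expression in $(\lambda_0,u_{-1},u_0)$. The sum of (4.5) over one sweep reads

$$
q_3-q_0+\sum_{n=1}^3\langle p_n,v_n\rangle=-\tfrac32\|r_1\|^2-\|r_2-2r_1\|^2-5\|r_3-r_2\|^2 .
$$

### 4.2. Global convergence and iteration complexity

Let $\bar x_T=\frac1T\sum_{k=1}^Tx^k$ and

$$
R_0^2=\|\lambda^0-\lambda^*\|^2+\sum_{i=1}^m\|x_i^0-x_i^*\|^2_{A_i^{\mathsf T}A_i+L_i}+\mathcal L(x^0,\lambda^*)-F^* .
$$

**Theorem 4.5.** *Let $(\beta,\tau)\in\Delta_m$ and let Assumption 2.1 hold. Then $Ax^k\to b$ and $F(x^k)\to F^*$. There is a constant $C$, depending only on $(\beta,\tau)$, such that for all $T\ge1$,*

$$
\|A\bar x_T-b\|\le\frac{CR_0}T,\qquad|F(\bar x_T)-F^*|\le\frac{C\,(R_0^2+\|\lambda^*\|R_0)}T .
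$$

*If Assumption 2.2 also holds, then $(x^k,\lambda^k)$ converges to a saddle point.*

*Proof.* Let

$$
V_n=\tilde q_n+\sum_{j=n-m+1}^n(a_j\varphi_j+SP_j).
$$

By (4.9), $V_n\ge C_1X_n$, and $V_0$ is at most a constant times $R_0^2$. Lemmas 4.1 and 4.4 give, for $n=km+i$,

$$
V_n+S\varphi_n+\gamma\|r_n\|^2+\tfrac S2\|x_i^{k+1}-x_i^k\|_{L_i}^2\le V_{n-1}.\tag{4.10}
$$

Hence $\varphi_n\to0$ and $r_n\to0$. The sum of the $\varphi_n$ over the sweep that produces $x^k$ is $\mathcal L(x^k,\lambda^*)-F^*$. This proves that $Ax^k\to b$ and $F(x^k)\to F^*$.

Summing the multiplier updates gives

$$
ST\,(A\bar x_T-b)=\lambda^0-\lambda^T+\sum_{i=1}^ms_iA_i(x_i^T-x_i^0).\tag{4.11}
$$

The norm of the right side is at most a constant times $\sqrt{V_0}+\sqrt{V_{mT}}\le2\sqrt{V_0}$. This proves the first bound. By convexity,

$$
0\le F(\bar x_T)-F^*-\langle\lambda^*,A\bar x_T-b\rangle\le\frac1T\sum_{n=1}^{mT}\varphi_n .\tag{4.12}
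$$

The last sum is at most $V_0/S$ by (4.10), which proves the second bound.

Now let Assumption 2.2 hold. Then $V_{mk}$ dominates a positive multiple of $\|x^k-x^*\|^2+\|\lambda^k-\lambda^*\|^2$, so the iterates are bounded. By (4.10),

$$
L_i(x_i^{k+1}-x_i^k)\to0,\qquad \lambda^*+p_{km+i}-\lambda^{k+1}\to0 .
$$

Passing to the limit in (4.3), using lower semicontinuity, shows that every cluster point is a saddle point.

Take one cluster point as $(x^*,\lambda^*)$. Since $\varphi_n\to0$, we have $V_{mk}\to0$ along the corresponding subsequence. As $V_n$ is nonincreasing, $V_n\to0$, and the whole sequence converges. ∎

### 4.3. Existence of convergent stepsizes

**Theorem 4.6.** *Let $m=4$, let $\beta_1\beta_3=\beta_2\beta_4$, and suppose the $\beta_i$ are not all equal. Then $(\beta,\tau)\in\Delta_4$ for some $\tau$.*

*Proof.* *Step 1: the parameters.* Put

$$
\theta=\frac{\beta_2-\beta_1}{\beta_2+\beta_1},\qquad\theta'=\frac{\beta_3-\beta_2}{\beta_3+\beta_2},\qquad D=\theta^2+\theta'^2>0,\qquad c=\frac2{1+\theta^2\theta'^2}.
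$$

After a positive scaling,

$$
\beta_i=(1+\theta\xi_i)(1+\theta'\xi_i'),\qquad\text{where }\ \xi=(-1,1,1,-1),\quad\xi'=(-1,-1,1,1).
$$

For $\varepsilon>0$, let $\alpha=\varepsilon(c\theta+\theta')$ and $\alpha'=\varepsilon(\theta-c\theta')$. Choose

$$
\tau=g+\hat\tau,\qquad\hat\tau=\alpha\,(\theta'-1,\,0,\,\theta'+1,\,0)+\alpha'\,(0,\,\theta+1,\,0,\,\theta-1),\qquad\kappa=\tfrac S2+2\varepsilon .
$$

Both $g$ and $\hat\tau$ lie in the row space of $\Omega$, which has rank two. Also $S=2(\alpha\theta'+\alpha'\theta)=2\varepsilon D>0$. So the pair is balanced, and $\kappa\le\min_i\beta_i$ for small $\varepsilon$. It remains to show that $J\succ0$ for small $\varepsilon$.

*Step 2: the numbers $\rho_i$.* Substitution in (3.1) gives

$$
\rho_i=(\beta_i+\beta_{i+1})\big(\tfrac S2-\hat\tau_i\big)+2\varepsilon g_i+4\varepsilon\hat\tau_i .
$$

The four sums $\beta_i+\beta_{i+1}$ are $2(1-\theta')$, $2(1+\theta)$, $2(1+\theta')$ and $2(1-\theta)$. Comparing the coefficients of $\alpha$ and $\alpha'$, we find

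$$
\rho_i=\chi_i-\chi_{i+1}+4\varepsilon\hat\tau_i,\qquad \chi_i=\beta_i(2\varepsilon-\alpha\xi_i+\alpha'\xi_i').
$$

The quantity $\varepsilon c\beta_i(1-\theta\xi_i)(1-\theta'\xi_i')=\varepsilon c(1-\theta^2)(1-\theta'^2)$ does not depend on $i$. Subtracting it from $\chi_i$, we may replace $\chi_i$ by $\varepsilon\beta_i\psi_i$, where

$$
\psi_i=(2-c)-\theta'\xi_i+\theta\xi_i'-c\,\theta\theta'\xi_i\xi_i' .
$$

The vectors $\mathbf 1$, $\xi$, $\xi'$ and $(\xi_i\xi'_i)_i$ are orthogonal. Therefore

$$
\|\psi\|^2=4\Big(D+\frac{4\theta^2\theta'^2}{1+\theta^2\theta'^2}\Big)<8D,\tag{4.13}
$$

where the inequality follows from $D>0$, $D\ge2|\theta\theta'|$ and $1+\theta^2\theta'^2>2|\theta\theta'|$.

*Step 3: positivity.* Summation by parts gives

$$
y^{\mathsf T}Jy=\sum_{i=1}^4\big[4\varepsilon\hat\tau_iy_i^2+\varepsilon\beta_i\psi_i(y_i^2-y_{i-1}^2)+h_i(y_i-y_{i-1})^2\big].
$$

Make the invertible substitution $y=t\mathbf 1+\varepsilon z$ with $z_4=0$. As $\varepsilon\to0$, we have $h_i\to\beta_i^2$, while $\hat\tau/\varepsilon$ is a fixed vector with sum $2D$. So the coefficients of $\varepsilon^{-2}y^{\mathsf T}Jy$, as a form in $(t,z_1,z_2,z_3)$, converge to those of

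$$
(8D-\|\psi\|^2)\,t^2+\sum_{i=1}^4\big(\beta_i(z_i-z_{i-1})+\psi_it\big)^2 .
$$

This form is positive definite by (4.13). Hence $J\succ0$ for all small $\varepsilon>0$. ∎

*Proof that (c) implies (a) in Theorem 3.1.* For $m=4$, combine Theorems 4.5 and 4.6.

For $m=3$, add a scalar fourth block with $f_4$ the indicator function of $\{0\}$, any $A_4\ne0$, and $\beta_4=\beta_1\beta_3/\beta_2$. The enlarged problem has a saddle point, and its fourth block never moves. The four-block method of Theorem 4.6 is therefore the three-block method with stepsizes $(\tau_1,\tau_2,\tau_3+\tau_4)$, and all conclusions of Theorem 4.5 apply to it. ∎

### 4.4. Iteration complexity in expectation

We now take the setting of [2]. Let $f_1$ be the sum of the indicator function of a closed convex set $\mathcal X$ and an average $f$ of convex functions with $\nu$-Lipschitz gradients on $\mathcal X$. Write the objective of the first subproblem as $f_1+\Psi_k$, where $\Psi_k$ is quadratic.

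We replace this subproblem by the routine **xsub** of [1, 2]. Let $\breve x^0=x_1^0$. At iteration $k$, start from $y_1=x_1^k$ and $\breve y_1=\breve x^k$, and compute for $t=1,\dots,M_k$

$$
\begin{aligned}
\hat y_t&=\tfrac2{t+1}\breve y_t+\tfrac{t-1}{t+1}y_t,\\
\breve y_{t+1}&=\arg\min_{y\in\mathcal X}\Big\{\langle\nabla f(\hat y_t)-\omega_t,y\rangle+\tfrac1{t\eta_k}\|y-\breve y_t\|^2+\Psi_k(y)\Big\},\\
y_{t+1}&=\tfrac2{t+1}\breve y_{t+1}+\tfrac{t-1}{t+1}y_t .
\end{aligned}
$$

Then set $x_1^{k+1}=y_{M_k+1}$ and $\breve x^{k+1}=\breve y_{M_k+1}$. Here $\nabla f(\hat y_t)-\omega_t$ is the stochastic gradient, so $\omega_t$ is its error.

We use the following result of Bai, Hager and Zhang [1, Lemma 3.2]. If $0<\eta_k<1/\nu$, then (4.3) holds for $i=1$ and all $x_1\in\mathcal X$ after adding to its right side the term

$$
\zeta^k(x_1)=\frac2{M_k(M_k+1)}\bigg[\frac{\|x_1-\breve x^{k+1}\|^2-\|x_1-\breve x^k\|^2}{\eta_k}-\sum_{t=1}^{M_k}t\langle\omega_t,\breve y_t-x_1\rangle-\frac{\eta_k}{4(1-\eta_k\nu)}\sum_{t=1}^{M_k}t^2\|\omega_t\|^2\bigg].
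$$

That lemma concerns a single call of the routine. The other blocks enter it only through the fixed vector $\sum_{j>1}A_jx_j^k$.

**Theorem 4.7.** *Let Assumptions 2.1 and 2.2 hold, and let $(\beta,\tau)\in\Delta_m$ with $\kappa=\beta_1$, as in (3.2) and (3.3). Suppose each $\omega_t$ has conditional mean zero given the past and $\mathbb E\|\omega_t\|^2\le\sigma^2$. Choose*

$$
M_k=\lceil(k+1)^\varrho\rceil,\qquad\eta_k=\frac{\eta}{M_k(M_k+1)},\qquad\text{with }\ \varrho>1,\quad0<\eta\le1/\nu .
$$

*Then*

$$
\mathbb E\,|F(\bar x_T)-F^*|+\mathbb E\,\|A\bar x_T-b\|=\mathcal O(1/T).
$$

*Proof.* Since $a_1=0$, Lemma 4.1 uses (4.3) for the first block only at $x_1=x_1^*$. So (4.10) remains valid if $-S\zeta^k(x_1^*)$ is added to its right side when $i=1$.

Every update is a Lipschitz function of the preceding iterates and the error. The iterates are therefore square integrable, and $\mathbb E\langle\omega_t,\breve y_t-x_1^*\rangle=0$. Using $\eta_k\nu\le\frac12$ and $\sum_{t\le M}t^2\le M^2(M+1)/2$, we get

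$$
-\mathbb E\sum_{k<T}\zeta^k(x_1^*)\le\frac2\eta\|x_1^0-x_1^*\|^2+\frac{\eta\sigma^2}2\sum_{k=0}^\infty\frac1{M_k+1}=:\Gamma<\infty .
$$

Hence

$$
\mathbb EV_{mT}+S\,\mathbb E\sum_{n=1}^{mT}\varphi_n\le V_0+S\Gamma\qquad\text{for all }T.
$$

The relations (4.11) and (4.12) hold on every sample path. Taking expectations and using $\mathbb E\sqrt{V_{mT}}\le\sqrt{\mathbb EV_{mT}}$ completes the proof. ∎

This is the rate stated in [2] for three Gauss–Seidel blocks under orthogonality. With balanced parameters it holds without that condition, and also for four blocks.

## 5. Divergence for unbalanced parameters

Throughout this section the blocks are scalar, $F=0$, $b=0$, and $A\in\mathbb R^{m\times m}$ is nonsingular. The only saddle point is $(0,0)$, and one sweep of Algorithm 1 is a real linear map of $(x,\lambda)$.

**Lemma 5.1.** *If a real square matrix $K$ is not symmetric, there is a symmetric $Y\succ0$ such that $YK$ has an eigenvalue outside $[0,\infty)$.*

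*Proof.* By continuity of eigenvalues, it suffices to find such a $Y\succeq0$. If $y^{\mathsf T}Ky<0$ for some $y$, take $Y=yy^{\mathsf T}$.

Otherwise, choose a nonsymmetric $2\times2$ principal submatrix $\hat K$. Its symmetric part $\Sigma$ is positive semidefinite, and $\det\hat K>\det\Sigma$. Let $Y$ equal $(\Sigma+tI)^{-1}$ on these two coordinates and zero elsewhere. For small $t>0$, the matrix $(\Sigma+tI)^{-1}\hat K$ has trace in $[0,2]$ and determinant greater than one. Its eigenvalues are therefore nonreal, and they are eigenvalues of $YK$. ∎

**Theorem 5.2.** *Let $S>0$, suppose $(\beta,\tau)$ is not balanced, and let $L_1,\dots,L_m\ge0$. Then for some nonsingular $A$ the iteration matrix has spectral radius greater than one. For every starting point outside a proper subspace, the iterates $(x^k,\lambda^k)$ and their running averages are unbounded.*

*Proof.* *Step 1: the eigenvalue equation.* We seek a complex trajectory that is multiplied by $z\notin\{0,1\}$ in every sweep. Consider a sweep that takes $z^{-1}x$ to $x$. Its residuals are

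$$
r_i=\sum_{j\le i}A_jx_j+z^{-1}\sum_{j>i}A_jx_j .
$$

The multiplier is also multiplied by $z$ exactly when its value at the start of the sweep is $\lambda_0=-(z-1)^{-1}\sum_l\tau_lr_l$. Collecting terms, we get

$$
p_i=\lambda_0-\sum_{l<i}\tau_lr_l-\beta_ir_i=-\sum_j\Theta_{ij}(z)A_jx_j,\tag{5.1}
$$

where

$$
\Theta(z)=\frac S{z-1}\mathbf 1\mathbf 1^{\mathsf T}+B-(1-z^{-1})B_+,\qquad B=(\beta+s)\mathbf 1^{\mathsf T}-\mathbf 1s^{\mathsf T},
$$

and $B_+$ is the strictly upper triangular part of $B$.

The subproblems read $A_i^{\mathsf T}p_i=L_i(1-z^{-1})x_i$. Let $L=\operatorname{diag}(L_i)$ and let $\circ$ denote the entrywise product. Then $z$ is an eigenvalue of the iteration whenever

$$
\Phi(z)=\Theta(z)\circ(A^{\mathsf T}A)+(1-z^{-1})L
$$

is singular.

*Step 2: a nonsymmetric matrix.* Let the columns of $Z$ be an orthonormal basis of $\mathbf 1^\perp$, and put

$$
W=S^{-1}(\beta+s)s^{\mathsf T}-B_+,\qquad K=Z^{\mathsf T}(L+W)Z .
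$$

Take $y,y'$ orthogonal to $\tau$, and let $\delta,\delta'\in\mathbf 1^\perp$ be their cyclic differences, so that $\delta_i=y_i-y_{i-1}$. Summation by parts gives

$$
s^{\mathsf T}\delta=Sy_m,\qquad (W\delta)_i=\beta_iy_i+\sum_{l<i}\tau_ly_l+Sy_m .
$$

It follows that

$$
\delta'^{\mathsf T}W\delta=\sum_i(\beta_i-\tau_i)y_iy_i'-\sum_i\beta_iy_iy'_{i-1},
\qquad
\delta'^{\mathsf T}W\delta-\delta^{\mathsf T}W\delta'=y^{\mathsf T}\Omega y' .
$$

Since the pair is not balanced, $K$ is not symmetric. By Lemma 5.1, choose $Y\succ0$ and an eigenvalue $\chi\notin[0,\infty)$ of $YK$.

*Step 3: nearly parallel columns.* For $\varepsilon>0$, let

$$
A=\big(\mathbf 1\mathbf 1^{\mathsf T}+\varepsilon^2ZY^{-1}Z^{\mathsf T}\big)^{1/2},
$$

which is nonsingular. Put $z=1+\varepsilon\mu$ and $\bar e=\mathbf 1/m$. As $\varepsilon\to0$, uniformly for $\mu$ in compact subsets of the half-plane $\operatorname{Re}\mu>0$,

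$$
\begin{aligned}
Z^{\mathsf T}\Phi Z&=\varepsilon\big[\tfrac S\mu Y^{-1}+\mu Z^{\mathsf T}(L-B_+)Z\big]+\mathcal O(\varepsilon^2),&
Z^{\mathsf T}\Phi\bar e&=Z^{\mathsf T}(\beta+s)+\mathcal O(\varepsilon),\\
\bar e^{\mathsf T}\Phi Z&=-s^{\mathsf T}Z+\mathcal O(\varepsilon),&
\bar e^{\mathsf T}\Phi\bar e&=\tfrac S{\varepsilon\mu}+\mathcal O(1).
\end{aligned}
$$

Let $N_\varepsilon=[\varepsilon^{-1/2}Z,\ \varepsilon^{1/2}\bar e]$. Taking a Schur complement shows that the holomorphic functions $\det\big(N_\varepsilon^{\mathsf T}\Phi(1+\varepsilon\mu)N_\varepsilon\big)$ converge locally uniformly to

$$
\frac S\mu\det\Big(\frac S\mu Y^{-1}+\mu K\Big)=\frac{S}{\mu^m\det Y}\,\det\big(SI+\mu^2YK\big).
$$

This limit is not identically zero, and it vanishes when $\mu^2=-S/\chi$. Since $-S/\chi\notin(-\infty,0]$, one such $\mu$ has positive real part.

By Hurwitz's theorem, for small $\varepsilon$ the matrix $\Phi(1+\varepsilon\mu)$ is singular at some $\mu$ with $\operatorname{Re}\mu>0$. This gives an eigenvalue $z$ with $|z|>1$.

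Finally, let $\ell$ be a corresponding left eigenvector, viewed as a linear functional. Then $\ell(x^k,\lambda^k)=z^k\ell(x^0,\lambda^0)$. This sequence and its running averages are unbounded unless $\ell(x^0,\lambda^0)=0$. ∎

*Proof that (b) implies (c) in Theorem 3.1.* Suppose first that $S\le0$, and take $A=I$. The first coordinates obey

$$
(\beta_1+L_1)x_1^{k+1}=\lambda_1^k+L_1x_1^k,\qquad\lambda_1^{k+1}=\lambda_1^k-Sx_1^{k+1}.
$$

Starting from $x_1^0=0$ and $\lambda_1^0=1$, we get $\lambda_1^k\ge1$ for all $k$. Hence (b) forces $S>0$. Theorem 5.2 then forces balance, and Lemma 2.1 gives (2.1). ∎

## 6. Conclusion

We classified the penalties for which the cyclic symmetric ADMM can be made to converge on all convex problems. With three blocks, any penalties that are not all equal will do. With four blocks, one also needs $\beta_1\beta_3=\beta_2\beta_4$. With five or more blocks, no choice works, even with proximal terms. Every convergent choice for three or four blocks uses a negative dual stepsize.

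Three questions remain open. The conditions $S>0$ and balance are necessary, but we do not claim that $J\succ0$ is, so the full set of convergent stepsizes is not determined. The impossibility result concerns constant, problem-independent parameters and the cyclic order, and it does not cover varying schedules. Finally, we have not compared the practical speed of (1.2) with that of methods using correction steps.

## 7. Appendix: further discussions

### 7.1. More blocks in four groups

It is observed in [2, Section 7.2] that a parallel update of $q$ blocks, with penalty $\beta_i$ and proximal matrices $(q-1)\beta_iA_j^{\mathsf T}A_j$, is a joint update with a positive semidefinite proximal matrix. Theorem 4.5 therefore applies to any number of blocks arranged in three or four such groups, processed in sequence. Without orthogonality, the schemes of [2, 3] allow two groups.

### 7.2. Monotonicity is not enough

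The methods of [4, 14] come from monotone operator splitting. Theorem 3.1 has no counterpart at that level of generality.

**Proposition 7.1.** *Replace each $\partial f_i$ in Algorithm 1 by a maximal monotone operator, and let $L_i=0$. For $m\ge3$ and any $(\beta,\tau)$, there is an instance with a unique solution to which the iteration fails to converge from some starting point.*

*Proof.* By Section 5 and Lemma 2.1, we may assume that $S>0$ and that $\beta_i\ne\beta_j$ for some $i,j$. Work in $\mathbb R^2=\mathbb C$ with all $A_l=I$ and $b=0$. For $l\notin\{i,j\}$, let the operator be the normal cone of $\{0\}$.

It suffices to find $|z|>1$ and $x\in\mathbb C^m$, supported on $\{i,j\}$, such that

$$
H_l:=\operatorname{Re}\big(\overline{x_l}\,(\Theta(z)x)_l\big)<0\qquad(l=i,j).
$$

Indeed, multiplication by $-(\Theta(z)x)_l/x_l$ is then strongly monotone, and we take it as the $l$-th operator. The only solution is zero, while (5.1) shows that $z^kx$ is a primal trajectory.

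For real $r$ and $\alpha$, put $x_i=1$ and $x_j=-1+r+\alpha(z-1)$. Let $z\to1$ along the unit circle, where $\operatorname{Re}(z-1)^{-1}=-\frac12$. The limit $x^\circ$ of $x$ does not depend on $\alpha$, and

$$
H_i+H_j\to(\beta_i-\beta_j)r+(\beta_j-\tfrac S2)r^2,\qquad H_i\to S\alpha-\tfrac S2r+(Bx^\circ)_i .
$$

Choose $r$ so that the first limit is negative, and then $\alpha$ so that the second limit is half of the first. Both $H_i$ and $H_j$ are then negative for $z$ near $1$. They remain negative when $x$ is kept fixed and $z$ is moved slightly outside the unit circle. ∎
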